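\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\mathsf L}
\newcommand{\ans}{\mathsf a}
\newcommand{\dd}{\mathsf d}
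\newcommand{\opt}{\mathsf{opt}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\prof}{\mathsf{prof}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\title{Identifiability Implies Tractability for\\ List-decodable Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, for mixtures of $k$ arbitrary Gaussians in $\R^d$, polynomial time algorithms can be essentially as robust as unrestricted ones. Consider any estimation or testing task whose loss depends continuously on the statistical distances among the true components and the Gaussians in the answer. Examples are list-decoding with a prescribed list size, proper density estimation, recovery of the components, and clustering under a separation promise. For every such task, every inlier fraction $\alpha$, and all $\eps,\eta>0$, we give an algorithm whose expected loss exceeds by at most $\eta$ the minimax risk at inlier fraction $\alpha-\eps$. The minimax risk is taken over all estimators with unlimited time and samples. The algorithm runs in time $F\cdot d^{\poly(k/\eps)}$, where $F$ is independent of the dimension and the exponent is independent of the task.

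Earlier work obtained algorithms one task at a time, usually by fitting a proof of identifiability into the sum-of-squares proof system, and lost much in doing so. Our theorem accepts any proof of identifiability. As a consequence, the optimal trade-off between corruption rate, list size and error can be approached in polynomial time, even where no formula for it is known. The main step is a structure theorem. After the data are denoised, a constant number of efficiently computable Gaussians represent all Gaussians, in a sense strong enough to preserve the game between the statistician and the adversary.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents
\clearpage

\section{Introduction}

Suppose that a corrupted sample contains enough information to answer a question about the distribution behind it. Can the answer be found in polynomial time? How much accuracy, and how much tolerance to outliers, must be given up for efficiency?

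For Gaussians and their mixtures, these questions have been studied task by task. With a small fraction of outliers, there are efficient algorithms for estimating one Gaussian \cite{DKK16,LRV16,DKK18}, for clustering separated mixtures \cite{HL18,KSS18,BDH20}, and for learning arbitrary mixtures \cite{LM21,BDJ22,LM22}. When the inliers are a minority, one asks for a short list of candidates \cite{BBV08,CSV17}. Ivkov and Kothari \cite{IK22} showed how to list-decode a Gaussian whose mean and covariance are both unknown.

\paragraph{Identifiability versus algorithms} Many of these algorithms begin with a proof of \emph{identifiability}, which shows that all models that could have produced the data admit a common answer. Such a proof can be very short. For example, if an $\alpha$ fraction of the data are inliers, a packing argument shows that $2/\alpha$ candidates suffice for total variation error $1-\Omega(\alpha^2)$. The known general route from identifiability to an algorithm requires a low-degree sum-of-squares proof. Meeting this requirement is laborious, and it is lossy. The algorithm of \cite{IK22} returns $2^{\poly(1/\alpha)}$ candidates and has error $1-\exp(-\poly(1/\alpha))$. The algorithms for mixtures need the corruption rate to be very small as a function of the number of components.

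\paragraph{This Work} We show that for Gaussian mixtures no restriction on the proof is needed. If a task can be solved at all, it can be solved in polynomial time, with an arbitrarily small constant slack in the corruption rate and in the error. This holds for a general class of tasks and at every corruption rate. We assume nothing about separation, mixing weights or condition numbers.

\subsection{Our Results}

Throughout, $d\ge2$ and Gaussians have nonsingular covariance. A \emph{$k$-mixture} $M=\sum_{i\le k}w_iG_i$ is specified by its weight vector $w$ and its Gaussian components $G_i$. The \emph{overlap} $\ov(\mu,\nu)$ of two measures is the mass of their pointwise minimum. For probability measures it equals $1-d_{\mathsf{TV}}(\mu,\nu)$.

\begin{definition}[Contamination Model]
Let $0<\alpha\le\lambda\le1$. To generate a \emph{$(\lambda,\alpha)$-corrupted sample} of size $n$ from $M$, draw a multiset $X$ of $\lceil\lambda n\rceil$ independent points from $M$. An adversary who sees $X$ then chooses any multiset $Y$ of $n$ points with $|X\cap Y|\ge\alpha n$.
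\end{definition}

The case $\lambda=1$ is the strong contamination model of \cite{IK22}. The case $\lambda=\alpha$ is the additive model of \cite{CSV17}. We regard $\lambda$ as fixed and often omit it from the notation.

To describe tasks, we collect all statistical distances among several distributions into a single object.

\begin{definition}[Profile]
Let $\vec\mu=(\mu_1,\dots,\mu_p)$ be finite measures with densities. For a continuous $\psi:\R_{\ge0}^p\to\R$ that is positively homogeneous of degree one, let
\[
I_\psi(\vec\mu)=\int\psi(\mu_1(x),\dots,\mu_p(x))\,dx .
\]
The \emph{profile} $\prof(\vec\mu)$ is the image of $\sum_i\mu_i$ under $x\mapsto\vec\mu(x)/\sum_i\mu_i(x)$. It is the unique measure on the simplex in $\R^p$ that integrates every $\psi$ to $I_\psi(\vec\mu)$.
\end{definition}

The profile is Blackwell's standard measure \cite{Bla51}. It determines the total variation, Hellinger and Jensen--Shannon distances between any two mixtures of the $\mu_i$, and the Bayes risk of every decision problem about them.

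\begin{definition}[Task]\label{def:task}
A \emph{task} for $k$-mixtures consists of an integer $r\ge1$, a compact set $\cZ$ in a Euclidean space, and a continuous $[0,1]$-valued function $\Psi$. None of these depends on $d$. An \emph{answer} $\ans=(z,C_1,\dots,C_r)$ consists of $z\in\cZ$ and $r$ Gaussians on $\R^d$. Its \emph{loss} is
\[
\loss(M,\ans)=\Psi\big(w,\ z,\ \prof(G_1,\dots,G_k,C_1,\dots,C_r)\big).
\]
The last argument of $\Psi$ ranges over all measures of mass $k+r$ on the simplex, with the weak topology.
\end{definition}

\begin{remark}
A list of $\ell$ mixtures is an answer with $r=k\ell$, where $z$ holds the weights. Its loss can be the distance from $M$ to the best list element. In testing or in estimating a numerical quantity, $z$ is the verdict or the estimate. A promise on $M$, such as separation, is imposed by multiplying the loss by a continuous cutoff. A high-probability guarantee is expressed by composing the loss with a continuous threshold.
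\end{remark}

\paragraph{Main Result} The \emph{minimax risk} of a task is
\[
\opt_d(\alpha)=\liminf_{n\to\infty}\ \inf_{\mathcal A}\ \sup_{M,\ \text{adversary}}\E\,\loss(M,\mathcal A(Y)).
\]
Here $Y$ is a $(\lambda,\alpha)$-corrupted sample of size $n$, and $\mathcal A$ ranges over all randomized estimators, efficient or not.

\begin{theorem}[See Theorem~\ref{thm:main} for a detailed version]\label{thm:intro}
Fix a task for $k$-mixtures, $0<\eps<\alpha\le\lambda\le1$ and $\eta\in(0,1)$. There are a constant $F$ and an algorithm with the following guarantee in every dimension $d$. Given a $(\lambda,\alpha)$-corrupted sample of size $n\ge d^{\poly(k/\eps)}/\eta^2$ from any $k$-mixture $M$, the algorithm runs in time $F\cdot n^{\poly(k/\eps)}$ and returns an answer $\ans$ with
\[
\E\,\loss(M,\ans)\le\opt_d(\alpha-\eps)+\eta .
\]
\end{theorem}

\paragraph{Running Time and Scope} The two polynomials are universal, so neither the sample size nor the exponent depends on the task. Statistical query lower bounds indicate that the exponent must grow polynomially with $k$, even without outliers \cite{DKS17}. They also indicate polynomial growth with $1/\alpha$, even for $k=1$ \cite{DKS17,DKP21}.

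The constant $F$ depends on the task and on $k,\eps,\eta$. It comes from a compactness argument, and we do not estimate it. The theorem is therefore an approximation scheme for fixed parameters. It does not address error that vanishes with $d$, or losses that refer to a fixed Euclidean norm.

\paragraph{Algorithms from arbitrary identifiability proofs} The proof compares the algorithm with a quantity that involves no samples and no algorithms. Say that $M$ is \emph{$\alpha$-consistent} with a measure $P$ if $\ov(P,\lambda M)\ge\alpha$, and let
\begin{equation}\label{eq:val}
\val_d(\alpha)=\sup_{P,\pi}\ \inf_{\ans}\ \E_{M\sim\pi}\,\loss(M,\ans).
\end{equation}
The supremum is over distributions $P$ on $\R^d$ and finitely supported priors $\pi$ on mixtures that are $\alpha$-consistent with $P$. Our algorithm has expected loss at most $\val_d(\alpha-\eps)+\eta$. To obtain an efficient algorithm, it thus suffices to show, by any means, that the mixtures consistent with one distribution have a good common answer.

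\paragraph{Applications to List-Decoding} Taking the loss to be the distance to the best list element gives the following.

\begin{corollary}[Optimal error for every list size]\label{cor:tradeoff}
For all fixed $k,\ell$ and $0<\eps<\alpha$, a polynomial time algorithm outputs a list of $\ell$ $k$-mixtures whose expected error is at most $\eps$ above the minimax error of such lists at inlier fraction $\alpha-\eps$. The error may be the total variation distance or the Hellinger distance. It may also be the parameter error given by the transportation distance between the weighted sets of components, with cost $d_{\mathsf{TV}}$.
\end{corollary}

The packing argument mentioned above now yields explicit bounds.

\begin{corollary}[Short lists]\label{cor:short}
Fix $k,\ell$, $\alpha>1/(\ell+1)$ and $\eps>0$. A polynomial time algorithm outputs $\ell$ $k$-mixtures such that, with probability $0.99$, one of them has overlap at least
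\[
\frac{2\,((\ell+1)\alpha-1)}{\ell(\ell+1)}-\eps
\]
with $M$.
\end{corollary}

Thus $\lfloor1/\alpha\rfloor$ candidates already give a dimension-independent overlap. For $k=1$ no shorter list can, because the data may consist of $\lfloor 1/\alpha\rfloor$ far-apart Gaussians. This confirms the $O(1/\alpha)$ list size anticipated in \cite{IK22}. With $\lceil 2/\alpha\rceil-1$ candidates the overlap is $\Omega(\alpha^2)$, for every $k$. With one candidate we get proper learning of arbitrary mixtures to error $2(1-\alpha)+\eps$, at every corruption rate below $1/2$.

\paragraph{Applications to Robust Clustering} Our last example is a task with a promise.

\begin{corollary}[Clustering]\label{cor:cluster}
For all $k$, $\alpha>1/2$ and $\eps\in(0,1/2)$, there are $\zeta=\exp(-\poly(k/\eps))$ and a polynomial time algorithm with the following guarantee. Suppose the components of $M$ have pairwise overlap at most $\zeta$. Then, with probability $0.99$, the algorithm outputs a partition of $\R^d$ into $k$ cells that, after relabeling, misclassifies a fresh draw from $M$ with probability at most $2(1-\alpha)+\eps$.
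\end{corollary}

\subsection{Comparison with Related Work}

\paragraph{List-Decodable Covariance Estimation} We use the algorithm of \cite{IK22} as a black box, to locate the components coarsely. Diakonikolas, Kane, Lee, Pensia and Pittas \cite{DKL23} obtain lists of size $O(1/\alpha)$ in fully polynomial time. Their guarantee is in relative Frobenius norm and gives no bound in total variation. Our pruning of the coarse list by linear programming follows an idea of \cite{DKS18}.

\paragraph{Learning Arbitrary Gaussian Mixtures} At a small corruption rate $\epsilon_0$, the algorithms of \cite{LM21,BDJ22} have error $\epsilon_0^{\Omega_k(1)}$. Under assumptions on weights and conditioning, \cite{LM22} achieves $\tilde O(\epsilon_0)$ with a sum of Gaussians multiplied by polynomials. These algorithms run in time polynomial in $1/\epsilon_0$, so they remain the better choice when $\epsilon_0$ vanishes with $d$.

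Chen and Kalavasis \cite{CK26} learn \emph{uncorrupted} mixtures by fitting polynomial multiples of Gaussians taken from a coarse list. Our denoising step has the same outline. Because the data may be mostly outliers, we replace their likelihood maximization by a nearly positive linear map. The aim of that step, a single density that is no farther from the truth than the data are, is borrowed from the inefficient estimator of Bousquet, Kane and Moran \cite{BKM19}.

\paragraph{Dimension Reduction} Influential directions of a polynomial were used for proper agnostic learning in \cite{DKK21}. Splitting a quadratic into a low-rank part and a nearly Gaussian part is standard; see \cite{DDS14,DKM26}. Arulandu, Chen, Chen, Li and Ma \cite{ACC26} combine \cite{IK22} with a low-dimensional search to find the pure bosonic Gaussian state closest to a given quantum state. The learning algorithms among these look for one hypothesis that is good for one objective. We must solve a game in which the adversary's best response typically lies outside every low-dimensional family fixed in advance. The symmetries of Section~\ref{sec:sym} are designed for this.

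Population-level benchmarks such as \eqref{eq:val} are classical in robust statistics \cite{DL88}.

\section{Technical Overview}

Imagine that the data came with an explicit density $P$. The statistician would then face a zero-sum game. The adversary picks a mixture consistent with $P$, the statistician picks an answer, and the payoff is the loss. Our plan is to construct such a density and then shrink the game to constant size.

\subsection{Key Bottleneck: Too Many Consistent Models}

The consistent models do not have a small net. If $P=N(0,I)$, they include $N(\mu,I)$ for all $\mu$ in a ball of constant radius. They also include $N(0,I+A)$ for all $A$ in a Frobenius ball of constant radius. The data say nothing about the directions of $\mu$ and $A$. Yet we cannot ignore these perturbations, since they are what makes the minimax risk nonzero.

For the means there is a remedy: all directions of $\mu$ are equivalent under rotation. For covariances, rotations are not enough. The density $P$ may itself depend on a few quadratic forms of full rank, and then almost no rotation preserves it. We will need a larger supply of symmetries.

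\subsection{Denoising: Theorem~\ref{thm:denoise}}

We first replace $Y$ by an explicit measure $\widehat P$ with which the true mixture is still almost $\alpha$-consistent. Using \cite{IK22}, we cut space into a few cells. Each cell comes with a reference Gaussian that is coarsely right for the inliers in it. In each cell we discard points until the low-degree moments are dominated by those of the reference. We then apply a little Ornstein--Uhlenbeck noise and truncate the Hermite expansion.

If this operation were a Markov kernel, it could not decrease overlap, and we would be done. Truncation destroys positivity, but we show that it does so only slightly. The reason is that the square root of a smoothed indicator, shifted away from zero, has a very accurate polynomial approximation.

\subsection{Approximate Symmetries: Theorems~\ref{thm:move} and~\ref{thm:rep}}

Near a reference, a Gaussian is described by its log-likelihood ratio, which is a quadratic polynomial. We act on these polynomials in two ways. The first is a rotation of $\R^d$ that moves only a few directions, all of low influence on $\widehat P$. The second is an isometry of the space of \emph{matrices} that moves only flat matrices, meaning those whose operator norm is much smaller than their Frobenius norm. It need not come from any transformation of $\R^d$. Still, a central limit theorem shows that it nearly preserves all profiles, provided the moved matrices are nearly orthogonal to the Hessians of the polynomials defining $\widehat P$.

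Together, the two moves bring any bounded tuple of Gaussians close to one subspace of constant dimension, computed from $\widehat P$ alone. Both moves are invertible. So when we move an answer, every response of the adversary to the new answer pulls back to an equally good response to the old one.

\subsection{Combining the Steps: Theorem~\ref{thm:main}}

An optimal strategy may randomize over infinitely many answers. We show that every loss is approximately a bounded bilinear form on a Hilbert space. Hence a uniform choice among a constant number of answers is nearly optimal. We move these answers simultaneously into a constant-size list. A second application of the symmetries, which keeps the first list in place, does the same for the adversary. What remains is a matrix game of constant size.

\section{Preliminaries}

We identify a measure with its density when it has one. We write $|\mu|$ for its mass and $\|\mu\|_1$ for its total variation norm. The standard Gaussian is $\gamma$, and $\|f\|_G$ is the norm in $L^2(G)$. A \emph{quadratic} is a polynomial of degree at most two.

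\subsection{Computational Model}

We count operations on real numbers, including $\exp$, $\log$ and Gaussian sampling. Eigendecomposition and linear programming are treated as polynomial time primitives. The algorithm of \cite{IK22} also depends polynomially on the bit length of the unknown parameters, and we suppress that factor. The task is fixed, so a finite table approximating $\Psi$ is part of the algorithm.

\subsection{Overlaps and Profiles}

The following inequalities are obtained by integrating their pointwise versions.

\begin{fact}\label{fact:ov}
For nonnegative measures:
\begin{enumerate}
\item[(a)] $\ov(\mu,\nu)\le\mu(E)+\nu(E^c)$ for every set $E$.
\item[(b)] $\sum_i\ov(\mu_i,\nu_i)\le\ov(\sum_i\mu_i,\sum_i\nu_i)\le\sum_{i,j}\ov(\mu_i,\nu_j)$.
\item[(c)] If $\nu_i\le P$ for all $i$, then $|P|\ge\sum_i|\nu_i|-\sum_{i<j}\ov(\nu_i,\nu_j)$.
\end{enumerate}
\end{fact}

Let $\dd(\vec\mu,\vec\nu)=\sup_\psi|I_\psi(\vec\mu)-I_\psi(\vec\nu)|$, where $\psi$ ranges over homogeneous functions that are $1$-Lipschitz in the $\ell_1$ norm. On the simplex these functions are uniformly bounded and equicontinuous, and their multiples are dense among continuous functions. So $\dd$ metrizes weak convergence of profiles of bounded mass. The domain of $\Psi$ is compact, so $\Psi$ is uniformly continuous. A profile does not change when one invertible affine map is applied to all the measures.

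\begin{fact}[Additivity]\label{fact:add}
Partition the entries of $\vec\mu$ into groups, and let $\vec\mu^{\,a}$ be $\vec\mu$ with all entries outside group $a$ set to zero. For every homogeneous $1$-Lipschitz $\psi$,
\[
\Big|I_\psi(\vec\mu)-\sum_aI_\psi(\vec\mu^{\,a})\Big|\le2\sum_{i,j\text{ in different groups}}\ov(\mu_i,\mu_j).
\]
\end{fact}
\begin{proof}
If $y=\sum_ay^a$ and $y^{a_*}$ has the largest $\ell_1$ norm, then $|\psi(y)-\sum_a\psi(y^a)|\le2\sum_{a\ne a_*}|y^a|_1\le2\sum_{a\neq b}\min(|y^a|_1,|y^b|_1)$. Integrate and use Fact~\ref{fact:ov}(b).
\end{proof}

\subsection{Analytic Properties of Gaussians}

We use standard Hermite analysis \cite{OD14}. Write $f^{\le m}$ for the projection of $f$ onto polynomials of degree at most $m$, and $f^{>m}=f-f^{\le m}$. For $\rho^2+\sigma^2=1$, the operator $T_\rho f(x)=\E_{z\sim\gamma}f(\rho x+\sigma z)$ multiplies the degree-$j$ Hermite component by $\rho^j$. It acts on measures through their densities with respect to $\gamma$.

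\begin{fact}[Carbery--Wright \cite{CW01}]\label{fact:cw}
For a Gaussian $G$, a nonzero polynomial $p$ of degree at most $D$, and $\tau>0$, we have $G(|p|\le\tau\|p\|_G)\le O(D\tau^{1/D})$.
\end{fact}

\begin{definition}[Distortion]
The \emph{distortion} $\Delta(G,R)$ of two Gaussians is the least $B$ such that $B^{-1}\|q\|_R\le\|q\|_G\le B\|q\|_R$ for all quadratics $q$.
\end{definition}

Distortion is symmetric and affine invariant, and $\Delta(G,R)\le\Delta(G,G')\Delta(G',R)$. It is computed by solving a generalized eigenvalue problem. The next lemma, proved in Appendix~\ref{app}, shows that it is polynomially equivalent to the parameter distance of \cite{IK22}.

\begin{lemma}\label{lem:param}
Let $G=N(\mu,\Sigma)$ and $\kappa=2+|\mu|+\|\Sigma-I\|_F+\|\Sigma^{-1}\|_{\op}$. Then
\[
\Delta(G,\gamma)\le\kappa^{O(1)},\qquad \kappa\le(2\Delta(G,\gamma))^{O(1)},\qquad \|\log(G/\gamma)\|_\gamma\le\kappa^{O(1)} .
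\]
\end{lemma}

\begin{corollary}[Nearby Gaussians]\label{cor:near}
Let $\Delta(G,R)\le B$ with $B\ge2$. Then:
\begin{enumerate}
\item[(a)] $G(\{G>e^tR\})\le B^{O(1)}/t$ for $t>0$. In particular $\ov(G,R)\ge\exp(-B^{O(1)})$.
\item[(b)] $\|p\|_G\le\exp(\poly(B,D))\,\|p\|_{L^1(R)}$ for every polynomial $p$ of degree at most $D$.
\end{enumerate}
\end{corollary}
\begin{proof}
The quadratic $\log(G/R)$ has $L^2(G)$ norm $B^{O(1)}$, so (a) follows from Markov's inequality. By (a) and Fact~\ref{fact:cw}, there is a set of $G$-measure $1/2$ on which $R\ge\exp(-B^{O(1)})G$ and $|p|\ge O(D)^{-D}\|p\|_G$. Integrating over this set gives (b).
\end{proof}

\begin{lemma}[Distant Gaussians]\label{lem:test}
Given $R,R'$ with $\Delta(R,R')=\Lambda$, one can compute a partition $\R^d=E(R,R')\sqcup E(R',R)$, determined by the signs of two quadratics, with the following property. If $\Delta(G,R)\le B$, then $G(E(R',R))\le O(\sqrt B\Lambda^{-1/4})$. The same holds with $R$ and $R'$ exchanged.
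\end{lemma}
\begin{proof}
Up to exchanging names, some quadratic has $\|q\|_R=1$ and $\|q\|_{R'}=\Lambda$. Take $E(R,R')=\{|q|\le\sqrt\Lambda\}$. For $G$ near $R$, use $\|q\|_G\le B$ and Markov's inequality for $|q|^{1/2}$. For $G$ near $R'$, use $\|q\|_G\ge\Lambda/B$ and Fact~\ref{fact:cw}.
\end{proof}

\begin{lemma}[Noise Stability]\label{lem:stable}
Let $\Delta(G,\gamma)\le B$ with $B\ge2$, and let $E$ be determined by the signs of $t\ge1$ quadratics. Then $\|T_\rho(G|_E)-G|_E\|_1\le tB^{O(1)}\sigma^{1/4}$.
\end{lemma}
\begin{proof}
Let $y=\rho x+\sigma z$ with $z\sim\gamma$. For a quadratic $q$ and fixed $z$, the difference $q(x)-q(y)$ is a quadratic in $x$. Hence
\[
\E_{x\sim G}(q(x)-q(y))^2\le B^2\,\E_{x\sim\gamma}(q(x)-q(y))^2\le2B^2\sigma^2\|q\|_\gamma^2\le2B^4\sigma^2\|q\|_G^2 .
\]
Apply Fact~\ref{fact:cw} and Chebyshev's inequality at the threshold $\sqrt\sigma\|q\|_G$. For $x\sim G$, the signs of $q(x)$ and $q(y)$ then differ with probability $O(B^4\sigma^{1/4})$.

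Now put $g=\log(G/\gamma)$ and $f=e^g\mathbf 1_E$. When $x\sim\gamma$, the pair $(x,y)$ is exchangeable. Therefore
\[
\|T_\rho f-f\|_{L^1(\gamma)}\le2\,\E_{x\sim\gamma}(f(x)-f(y))_+\le2\Pr_{x\sim G}[x\in E,\ y\notin E]+2\,\E_{x\sim G}|g(x)-g(y)| .
\]
The first term is $O(tB^4\sigma^{1/4})$. The second is at most $B^{O(1)}\sigma$, by Lemma~\ref{lem:param}.
\end{proof}

Finally we state the coarse list-decoder. We have used Lemma~\ref{lem:param} to express its mean, spectral and Frobenius guarantees as a bound on distortion.

\begin{fact}[Ivkov--Kothari {\cite[Theorem 1.4]{IK22}}]\label{fact:ik}
There is an $n^{\poly(1/\beta)}$ time algorithm that, given a $(1,\beta)$-corrupted sample of size $n\ge d^{\poly(1/\beta)}$ from a Gaussian $G$, outputs $2^{\poly(1/\beta)}$ Gaussians. With probability $0.99$ over the clean sample and the algorithm, one of them satisfies $\Delta(G,R)\le\poly(1/\beta)$.
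\end{fact}

\section{Denoising}

This section contains the only part of the algorithm that reads the data. It does not depend on the task.

\begin{definition}[Frame]
An \emph{$(s,D,K)$-frame} is a list $\cF$ of at most $s$ measures $(u_j)_+R_j$. Here $R_j$ is a Gaussian and $u_j$ is a polynomial of degree at most $D$ with $\|u_j\|_{R_j}\le K$. We always take $D\ge2$ and $K\ge1$.
\end{definition}

\begin{theorem}[Denoising]\label{thm:denoise}
Let $\eps,\eta\in(0,1/2)$. Given a $(\lambda,\alpha)$-corrupted sample of size $n\ge d^{\poly(k/\eps)}/\eta^2$ from a $k$-mixture $M$, Algorithm~\ref{alg:denoise} runs in time $n^{\poly(k/\eps)}$. With probability $1-\eta$, it outputs a $(\poly(k/\eps),\poly(k/\eps),2^{\poly(k/\eps)})$-frame whose sum $\widehat P$ satisfies
\[
|\widehat P|\le1\qquad\text{and}\qquad\ov(\widehat P,\lambda M)\ge\alpha-6\eps .
\]
\end{theorem}

\subsection{Algorithm}

Set $\beta=\eps/k$, $\bar s=\lceil2/\beta\rceil$, $\zeta=\beta^2/100$ and $\xi=\eps/(12\bar s)$. Choose
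\[
k/\eps\ll B_0\ll\Lambda_0\ll\Lambda_1\ll\log K\ll1/\sigma\ll m\ll\log(1/\omega),
\]
where each quantity is a sufficiently large fixed polynomial in the preceding one. Let $B=B_0\Lambda_0\Lambda_1$ and $\rho=\sqrt{1-\sigma^2}$. We view point sets as measures that give mass $1/n$ to each point.

For a Gaussian $R$ and a signed measure $\nu$, define
\[
\|\nu\|_{R}^*=\sup\Big\{\int p\,d\nu:\ \deg p\le2m,\ \|p\|_{L^1(R)}\le1\Big\},\qquad
\cS_R\nu=\Big(\sum_{|a|\le2m}\rho^{|a|}h_a\int h_a\,d\nu\Big)R .
\]
Here the $h_a$ are the orthonormal Hermite polynomials of $R$. The map $\cS_R$ is linear and preserves total mass. In coordinates where $R=\gamma$, it satisfies $\int f\,d\cS_R\nu=\int(T_\rho f)^{\le2m}d\nu$.

Let $\|\nu\|'_R$ be the variant of $\|\nu\|_R^*$ in which the $L^1(R)$ norm is computed on $n$ synthetic points $z_1,\dots,z_n$. These points are the affine images of one fresh sample from $\gamma$. By duality, $\|\nu\|'_R$ is the least value of $\max_t|f_t|$ such that $\frac1n\sum_tf_tp(z_t)=\int p\,d\nu$ for all $p$ of degree at most $2m$. So Step 4 below is a linear program, as is the test in Step 2.

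\begin{mdframed}
\begin{algorithm}[Denoising]\label{alg:denoise}\mbox{}
\begin{description}
\item[Given:] A multiset $Y$ of $n$ points, and $k,\eps,\eta$.
\item[Output:] A frame.
\item[Operation:]\mbox{}
\begin{enumerate}
\item \textbf{Coarse List:} Split $Y$ at random into $\lceil\log(10k/\eta)\rceil$ equal batches. Run Fact~\ref{fact:ik} on each with inlier fraction $\beta/2$. Let $\cL$ be the union of the lists.
\item \textbf{References:} Call $R\in\cL$ \emph{supported} if some $0\le\nu\le Y$ of mass $\beta$ has $\nu(E(R',R))\le2\zeta$ for all $R'\in\cL$ with $\Delta(R,R')\ge\Lambda_0$. Take a maximal family $R_1,\dots,R_s$ of supported Gaussians with pairwise distortion at least $\Lambda_0$.
\item \textbf{Cells:} Let $\Omega_j^0$ be the intersection of the sets $E(R_j,R_l)$ over all $l$ with $\Delta(R_j,R_l)\ge\Lambda_1$. Let $\Omega_j=\Omega^0_j\setminus\bigcup_{l<j}\Omega_l^0$.
\item \textbf{Filter:} Let $Y^j$ maximize $|\nu|-\frac{\xi}{4K}\|\nu\|'_{R_j}$ over $0\le\nu\le Y|_{\Omega_j}$.
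\item \textbf{Smooth:} Return the measures $(1+\eps)^{-1}(\cS_{R_j}Y^j)_+$ for $j\le s$.
\end{enumerate}
\end{description}
\end{algorithm}
\end{mdframed}

\subsection{Smoothing Is Nearly Positive}

\begin{lemma}[Near-Positivity]\label{lem:pos}
Let $\nu\ge0$ have $|\nu|\le1$ and $\|\nu\|_R^*\le K'$, where $K'\ge1$. If $m\ge\log^2(3K'/\xi)/(\xi\sigma^2)$, then the negative part of $\cS_R\nu$ has mass at most $4\xi$.
\end{lemma}
\begin{proof}
Take $R=\gamma$ and fix a set $E$. Put $g=T_\rho\mathbf 1_E$ and $H=\sqrt{\xi+(1-\xi)g}$. The binomial series gives
\[
H=1-\sum_{t\ge1}c_t(1-\xi)^t(1-g)^t,\qquad c_t\ge0,\quad\sum_tc_t=1 .
\]

We bound the Hermite tail of each term. For independent $z_1,\dots,z_t\sim\gamma$, the number $(1-g(x))^t$ is the probability that $\rho x+\sigma z_i\notin E$ for all $i$. The average $\bar z$ is independent of the differences $z_i-\bar z$. Hence $(1-g(x))^t=\E f_t(\rho x+\sigma\bar z)$ for some $f_t$ with values in $[0,1]$. Rescaling the argument of $f_t$, we obtain $(1-g)^t=T_{\rho_t}\tilde f_t$, where $0\le\tilde f_t\le1$ and
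\[
\rho_t^2=\frac{\rho^2}{\rho^2+\sigma^2/t}\le1-\frac{\sigma^2}t .
\]
It follows that
\[
\|H^{>m}\|_\gamma\le\sup_{t\ge1}e^{-\xi t-m\sigma^2/(2t)}\le e^{-\sigma\sqrt{2\xi m}}\le\frac{\xi}{3K'} .
\]

Let $h=H^{\le m}$ and $p=\xi+(1-\xi)g^{\le2m}-h^2$. Then $p$ has degree at most $2m$, and
\[
\|p\|_{L^1(\gamma)}\le\|g^{>2m}\|_\gamma+\|H-h\|_\gamma\|H+h\|_\gamma\le\rho^{2m}+\frac{2\xi}{3K'}\le\frac\xi{K'} .
\]
Since $\nu\ge0$, we conclude that $\xi|\nu|+(1-\xi)\,\cS_R\nu(E)=\int h^2d\nu+\int p\,d\nu\ge-\xi$. Thus $\cS_R\nu(E)\ge-4\xi$ for every $E$.
\end{proof}

\subsection{Analysis of the Algorithm}

Let $X_i$ consist of the clean points drawn from $G_i$, and let $Q_i\le X_i$ consist of those that survive in $Y$. Then $\sum_iQ_i\le Y$ and $\sum_i|Q_i|\ge\alpha$. Call $i$ \emph{heavy} if $|Q_i|\ge\beta$. The next lemma collects all uses of randomness. Its proof is routine and appears in Appendix~\ref{app}.

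\begin{lemma}[Good Event]\label{lem:good}
With probability $1-\eta$, all of the following hold.
\begin{enumerate}
\item[(a)] For every heavy $i$, some $R\in\cL$ has $\Delta(G_i,R)\le B_0$.
\item[(b)] For every $i$, every $p$ of degree at most $2m$, and every set $E$ determined by the signs of $\bar s^2+2$ polynomials of degree at most $2m$,
\[
\Big|\int_Ep\,dX_i-\lambda w_i\int_Ep\,dG_i\Big|\le\omega\|p\|_{G_i}.
\]
\item[(c)] For every $R$, the norms $\|\cdot\|_R^*$ and $\|\cdot\|'_R$ agree within a factor of $2$.
\end{enumerate}
\end{lemma}

We assume this event for the rest of the section.

\begin{lemma}[References and Cells]\label{lem:cells}
We have $s<\bar s$. For every heavy $i$, the cells $\Omega_j$ with $\Delta(G_i,R_j)\le B$ have total $G_i$-measure at least $1-\eps$.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:ov}(a), the measures that support two different references have overlap at most $4\zeta$. If there were $\bar s$ references, Fact~\ref{fact:ov}(c) and $\bar s\le3/\beta$ would give $1\ge\bar s\beta-2\bar s^2\zeta\ge2-0.18$. So $s<\bar s$.

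Let $i$ be heavy, and let $R$ be as in Lemma~\ref{lem:good}(a). By Lemma~\ref{lem:test} and Lemma~\ref{lem:good}(b), $R$ is supported by $\beta Q_i/|Q_i|$. By maximality, some reference $R_l$ has $\Delta(G_i,R_l)\le B_0\Lambda_0$. Lemma~\ref{lem:test} and a union bound then give $G_i(\Omega^0_l)\ge1-\eps$.

Each $x\in\Omega^0_l$ lies in some cell $\Omega_j$. We must have $\Delta(R_j,R_l)<\Lambda_1$, since otherwise $x$ would lie in both $E(R_j,R_l)$ and $E(R_l,R_j)$. So $\Delta(G_i,R_j)\le B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:denoise}]
Let $E_{ij}=\Omega_j\cap\{G_i\le KR_j\}$ if $i$ is heavy and $\Delta(G_i,R_j)\le B$. Otherwise let $E_{ij}=\emptyset$. Define
\[
M^j=\sum_i\lambda w_iG_i|_{E_{ij}},\qquad X^j=\sum_iX_i|_{E_{ij}},\qquad Q^j=\sum_iQ_i|_{E_{ij}} .
\]
Then $\sum_jM^j\le\lambda M$ and $M^j\le KR_j$. For heavy $i$, Lemma~\ref{lem:cells} and Corollary~\ref{cor:near}(a) give $\sum_jG_i(E_{ij})\ge1-2\eps$. The other components have surviving mass at most $\eps$ in total. By Lemma~\ref{lem:good}(b), therefore,
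\begin{equation}\label{eq:mass}
\sum_j|Q^j|\ge\alpha-4\eps .
\end{equation}
Lemma~\ref{lem:good}(b) and Corollary~\ref{cor:near}(b) also give, for every $p$ of degree at most $2m$,
\begin{equation}\label{eq:emp}
\Big|\int f\,d(X^j-M^j)\Big|\le\xi\|p\|_{L^1(R_j)}\qquad\text{for }f\in\{p,|p|\}.
\end{equation}
Fix $j$, and drop $R_j$ from the notation for norms and smoothing.

\emph{The filter keeps the inliers.} By \eqref{eq:emp}, every $0\le\nu\le X^j$ has $\|\nu\|^*\le2K$. Comparing $Y^j$ with $0$ in Step 4 gives $\|Y^j\|^*\le8K/\xi$. Next compare $Y^j$ with the feasible point $Y^j+\nu$, where $\nu=(Q^j-Y^j)_+$. This gives $|\nu|\le\frac\xi{4K}\|\nu\|'\le\xi$. So $Z=\min(Q^j,Y^j)$ has mass at least $|Q^j|-\xi$.

\emph{Smoothing the clean points recovers $M^j$.} For $|f|\le1$, the polynomial $(T_\rho f)^{\le2m}$ has $L^1(R_j)$ norm at most $1$. So \eqref{eq:emp} gives $\|\cS X^j-\cS M^j\|_1\le\xi$. Next, $\|\cS M^j-T_\rho M^j\|_1\le K\rho^{2m}\le\xi$. Finally, $\|T_\rho M^j-M^j\|_1\le\xi$ by Lemma~\ref{lem:stable}. Thus $\|\cS X^j-M^j\|_1\le3\xi$.

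\emph{Overlap survives.} By linearity, we have pointwise
\[
\min(\cS Y^j,M^j)\ge\cS Z-(\cS(Y^j-Z))_--(\cS(X^j-Z))_--|\cS X^j-M^j| .
\]
Lemma~\ref{lem:pos} applies to $Y^j-Z$, to $X^j-Z$ and to $Y^j$, with $K'=10K/\xi$. Integrating gives $\ov((\cS Y^j)_+,M^j)\ge|Z|-11\xi\ge|Q^j|-12\xi$.

Now sum over $j$, using Fact~\ref{fact:ov}(b) and \eqref{eq:mass}. The measure $\sum_j(\cS_{R_j} Y^j)_+$ has overlap at least $\alpha-5\eps$ with $\lambda M$. Its mass is at most $1+4s\xi\le1+\eps$. Dividing by $1+\eps$ gives both claims. The polynomial $\cS_{R_j} Y^j/R_j$ has degree at most $2m$ and $L^2(R_j)$ norm at most $\|Y^j\|^*\le8K/\xi$, so the output is a frame with the stated parameters.
\end{proof}

\section{Approximate Symmetries}\label{sec:sym}

In this section we work near one reference, which we take to be $\gamma$. Let $\Sym_d$ be the space of symmetric matrices. For $\theta=(b,A)\in\R^d\times\Sym_d$, put
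\[
\|\theta\|^2=|b|^2+\|A\|_F^2,\qquad q_\theta(x)=\ip{b,x}+\tfrac12(x^\top Ax-\tr A).
\]
If $A\prec I$, then $G_\theta=e^{q_\theta}\gamma/\E_\gamma e^{q_\theta}$ is the Gaussian with covariance $\Sigma=(I-A)^{-1}$ and mean $\Sigma b$. Let
\[
\Theta(B)=\{\theta:\ \|\theta\|\le B,\ A\preceq(1-1/B)I\}.
\]
By Lemma~\ref{lem:param}, a family of Gaussians, in varying dimensions, has bounded distortion from $\gamma$ exactly when its parameters lie in $\Theta(B)$ for a single $B$.

\begin{definition}[Symmetry]
Let $v=(v_1,\dots,v_p)$ be polynomials. A \emph{$\delta$-symmetry} for $v$ is a map $J(b,A)=(Ub,\cJ(UAU^\top))$, where $U$ and $\cJ$ are linear isometries of $\R^d$ and $\Sym_d$, such that:
\begin{enumerate}
\item $\|v_i\circ U-v_i\|_\gamma\le\delta$ for all $i$.
\item If $\|A\|_F\le1$, then $E=\cJ A-A$ satisfies $\|E\|_{\op}\le\delta$ and $\|\ip{E,\nabla^2v_i}\|_\gamma\le\delta$ for all $i$.
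\end{enumerate}
\end{definition}

Both $J$ and $J^{-1}$ preserve $\|\theta\|$ and change the top eigenvalue of $A$ by at most $\delta\|\theta\|$. So both map $\Theta(B)$ into $\Theta(2B)$ when $\delta\le1/(2B^2)$.

\begin{theorem}[One Subspace Captures Every Tuple]\label{thm:move}
Let $v_1,\dots,v_p$ have degree at most $D$ and $\|v_i\|_\gamma\le K$. Given $r$ and $\delta>0$, one can compute a subspace $\cW\subseteq\R^d\times\Sym_d$ with the following property. For all $\theta_1,\dots,\theta_r$ of norm at most $1$, there is a $\delta$-symmetry $J$ for $v$ such that every $J\theta_i$ is within $\delta$ of $\cW$. For a constant $F=F(p,D,K,r,\delta)$, we have $\dim\cW\le F$ and the running time is $Fd^{O(D)}$.
\end{theorem}

Before proving this, we show that symmetries deserve their name.

\subsection{Symmetries Preserve Profiles}

The \emph{polynomials of a frame} $((u_j)_+R_j)_j$ are the $u_j$ and the $\log(R_j/\gamma)$.

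\begin{lemma}[Invariance]\label{lem:inv}
Fix $s,D,K,r,B$, and consider a sequence of instances in arbitrary dimensions. Each instance consists of:
\begin{itemize}
\item an $(s,D,K)$-frame $\cF$ with $\Delta(R_j,\gamma)\le B$ for all $j$,
\item a $\delta$-symmetry $J$ for the polynomials of $\cF$, and
\item parameters $\theta_1,\dots,\theta_r\in\Theta(B)$ and $\theta'_1,\dots,\theta'_r$.
\end{itemize}
If $\delta\to0$ and $\|\theta'_i-J\theta_i\|\to0$ for all $i$, then
\[
\dd\big((\cF,G_{\theta_1},\dots,G_{\theta_r}),\ (\cF,G_{\theta'_1},\dots,G_{\theta'_r})\big)\to0 .
\]
\end{lemma}
\begin{proof}
Let $v$ be the polynomials of $\cF$. Their $L^2(\gamma)$ norms are bounded, by Lemma~\ref{lem:param} and Corollary~\ref{cor:near}(b). All expectations below are under $\gamma$.

\emph{Characteristic functions.} Let $f$ be a linear combination of the $v_j$, and $\theta$ a linear combination of the $\theta_i$, both with coefficients fixed along the sequence. We claim that
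\begin{equation}\label{eq:char}
\E e^{\mathrm i(f+q_{J\theta})}-\E e^{\mathrm i(f+q_\theta)}\to0 .
\end{equation}
Let $(b,A_0)$ be the image of $\theta$ under the rotation $U$ alone. Then $\E e^{\mathrm i(f+q_{(b,A_0)})}=\E e^{\mathrm i(f\circ U+q_\theta)}$, which is within $O(\delta)$ of $\E e^{\mathrm i(f+q_\theta)}$.

Next we interpolate from $A_0$ to $A_1=\cJ A_0$. Put $E=A_1-A_0$, $A_t=A_0+tE$, $\phi_t=f+q_{(b,A_t)}$ and $\chi(t)=\E e^{\mathrm i\phi_t}$. Gaussian integration by parts gives $\E[(x^\top Ex-\tr E)g]=\E\ip{E,\nabla^2g}$. Hence
\[
\chi'(t)=-\tfrac12\ip{E,A_t}\chi(t)-\tfrac12\E\big[\big(\ip{E,\nabla^2f}+\mathrm i\,\nabla\phi_t^\top E\,\nabla\phi_t\big)e^{\mathrm i\phi_t}\big].
\]
The last term is $O(\delta)$, because $\E|\nabla\phi_t|^2\le D\|\phi_t\|_\gamma^2$ is bounded. So $e^{\|A_t\|_F^2/4}\chi(t)$ has derivative $O(\delta)$ on $[0,1]$. Since $\|A_1\|_F=\|A_0\|_F$, we get $\chi(1)-\chi(0)=O(\delta)$. This proves \eqref{eq:char}.

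\emph{From laws to profiles.} It suffices to prove the conclusion along some subsequence of any given subsequence. The random vectors $(v,q_{\theta_1},\dots,q_{\theta_r})$ are bounded in $L^2$, so we may assume that they converge in law. By \eqref{eq:char}, the linearity of $J$, and $\|q_{\theta'_i}-q_{J\theta_i}\|_\gamma\to0$, the vectors $(v,q_{\theta'_1},\dots,q_{\theta'_r})$ have the same limit.

Eventually all the $\theta_i$, the $\theta_i'$ and the parameters of the $R_j$ lie in one $\Theta(B')$. If $a_1,\dots,a_d$ are the eigenvalues of $A$, then
\[
\log\E e^{q_{(b,A)}}=\tfrac12b^\top(I-A)^{-1}b-\tfrac12\sum_l\big(\log(1-a_l)+a_l\big).
\]
Apply this formula to $(1+1/B')\theta$ for $\theta\in\Theta(B')$. It shows that the functions $e^{q_\theta}$ are bounded in $L^{1+1/B'}(\gamma)$, independently of $d$. Also $\E e^{q_\theta}\ge1$ by Jensen's inequality. So $\E e^{q_{\theta_i}}$ and $\E e^{q_{\theta'_i}}$ converge to the same positive number.

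By hypercontractivity, each moment of each $u_j$ is bounded. By H\"older's inequality, the densities with respect to $\gamma$ of all measures in the two tuples are therefore uniformly integrable. The two vectors of densities have the same limit in law. Hence each $I_\psi$ has the same limit on both tuples, and the two profiles converge weakly to the same measure.
\end{proof}

\subsection{Constructing the Symmetries}

Call a subspace of $\Sym_d$ \emph{$\kappa$-flat} if $\|E\|_{\op}\le\kappa\|E\|_F$ for all $E$ in it.

\begin{lemma}\label{lem:flat}
Let $L$ be a linear map from a Euclidean space to $\Sym_d$ with $\|Ly\|_{\op}\le\kappa^2|y|$ for all $y$. Then the range of $L$ contains a $\kappa$-flat subspace that is within $\kappa|y|$ of every $Ly$.
\end{lemma}
\begin{proof}
Take the span of the left singular vectors with singular value above $\kappa$. Each $E$ in this span equals $Ly$ for some $y$ with $|y|\le\|E\|_F/\kappa$.
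\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:move}]
Consider the influence operators
\[
\Gamma_1=\sum_i\E_\gamma\,\nabla v_i\otimes\nabla v_i\quad\text{on }\R^d,\qquad
\Gamma_2=\sum_i\E_\gamma\,\nabla^2v_i\otimes\nabla^2v_i\quad\text{on }\Sym_d .
\]
They are positive semidefinite, with traces at most $T=pD^2K^2$. Let $\tau$ be small in terms of $T,r,\delta$, and let $h=\lceil r(1+\tau^{-2})\rceil$. Every subspace that we choose below has dimension bounded in terms of $T,r,\tau$. If $d$ is too small for one of the choices, then $d$ is itself bounded, and we take $\cW$ to be the whole space and $J$ the identity.

\emph{The subspace.} Let $W_0$ be spanned by the eigenvectors of $\Gamma_2$ with eigenvalue above $\tau^2$, and fix an orthonormal basis of $W_0$. Let $V_0\subseteq\R^d$ be spanned by:
\begin{itemize}
\item the eigenvectors of $\Gamma_1$ with eigenvalue above $\tau^2/h$, and
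\item the eigenvectors of the basis matrices of $W_0$ whose eigenvalues exceed $\tau^2/\sqrt{\dim W_0}$ in absolute value.
\end{itemize}
Choose any $V_1\perp V_0$ of dimension $h$, and let $V=V_0\oplus V_1$. The map $\mathcal PA=\Pi_VA\Pi_V$ is the orthogonal projection onto the space $\Sym(V)$ of matrices supported on $V$. It does not increase operator norms.

Each unit $A\in W_0$ is within $\tau^2$ of $\Sym(V)$ in operator norm, so $\|A-\mathcal PA\|_{\op}\le2\tau^2$. Lemma~\ref{lem:flat} gives a $2\tau$-flat subspace $F_0\perp\Sym(V)$ such that each unit $A\in W_0$ is within $2\tau$ of $W=\Sym(V)\oplus F_0$. So every $E\perp W$ has $\|\Pi_{W_0}E\|_F\le2\tau\|E\|_F$, and hence
\begin{equation}\label{eq:hess}
\sum_i\|\ip{E,\nabla^2v_i}\|_\gamma^2=\ip{E,\Gamma_2E}\le(4T+1)\tau^2\|E\|_F^2 .
\end{equation}

We also need a $\tau$-flat subspace $F_1\perp W$ of dimension $2r$. To find it, take $\dim W+2r$ coordinate projections with disjoint supports of size $\lceil\tau^{-2}\rceil$. Their span is $\tau$-flat and meets $W^\perp$ in dimension at least $2r$. We set
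\[
\cW=V\times(W\oplus F_1).
\]

\emph{The rotation.} Let $\theta_i=(b_i,A_i)$ be given. Let $S_0$ be spanned by the $b_i$ and by the eigenvectors of the $A_i$ whose eigenvalues exceed $\tau$ in absolute value. Then $\dim S_0\le h$. Put $S_1=\Pi_{V_0^\perp}S_0$ and $S=S_1+V_1\subseteq V_0^\perp$. Choose an orthogonal $U$ that fixes $S^\perp$ pointwise and maps $S_1$ into $V_1$. Then $US_0\subseteq V$.

The average of $v_i$ over the coordinates in $S$ is invariant under $U$. So the Gaussian Poincar\'e inequality gives
\[
\|v_i\circ U-v_i\|_\gamma\le2\sqrt{\tr(\Pi_S\Gamma_1)}\le2\sqrt{2h\cdot\tau^2/h}\le3\tau .
\]

\emph{The matrix isometry.} We now have $Ub_i\in V$ and $UA_iU^\top\in\Sym(V)+H_i$, where $\|H_i\|_{\op}\le\tau$ and $\|H_i\|_F\le1$. The component of $UA_iU^\top$ orthogonal to $W$ is $E_i=H_i-\mathcal PH_i-\Pi_{F_0}H_i$. It satisfies $\|E_i\|_{\op}\le4\tau$.

Apply Lemma~\ref{lem:flat} to $y\mapsto\sum_iy_iE_i$, with $\kappa=2r^{1/4}\sqrt\tau$. We get a $\kappa$-flat subspace $F_2\perp W$, of dimension at most $r$, that is within $\kappa$ of every $E_i$. Since $\dim F_1=2r$, there is a subspace $F_3\subseteq F_1\cap F_2^\perp$ with $\dim F_3=\dim F_2$. Let $\cJ$ exchange $F_2$ and $F_3$ isometrically and fix their orthogonal complement.

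If $\|A\|_F\le1$, then $\cJ A-A$ lies in $F_2\oplus F_3\subseteq W^\perp$ and has Frobenius norm at most $2$. Its operator norm is at most $2(\kappa+\tau)$, and \eqref{eq:hess} applies to it. So $J$ is a $\delta$-symmetry when $\tau$ is small enough. Finally, $\cJ$ fixes $W$ and sends each $E_i$ to within $\kappa$ of $F_1$. Thus $J\theta_i$ is within $\kappa\le\delta$ of $\cW$.
\end{proof}

\section{Representative Gaussians}

We now remove the assumption that all Gaussians lie near one reference.

\begin{theorem}[Representatives]\label{thm:rep}
For all $s,D,K,r,r'$ and $\delta>0$ there is a constant $F$ with the following property. Given an $(s,D,K)$-frame $\cF$, one can compute in time $Fd^{O(D)}$ a set $\cN$ of at most $F$ Gaussians such that:
\begin{quote}
for every $r$-tuple of Gaussians $\vec C$ there is $\vec C'\in\cN^r$ such that,\\
for every $r'$-tuple of Gaussians $\vec G'$, there is an $r'$-tuple of Gaussians $\vec G$ with
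\end{quote}
\[
\dd\big((\cF,\vec C,\vec G),\ (\cF,\vec C',\vec G')\big)\le\delta .
\]
\end{theorem}

For $r'=0$, this says that $\cN$ realizes every profile approximately. For $r'>0$, it says in addition that $\vec C'$ gives an adversary no options that $\vec C$ did not.

\begin{proof}
We may assume that $\cF$ has exactly $s$ members. For each integer $t$ we define a set $\cN_t$.

Choose \emph{spare} Gaussians $R_{s+1},\dots,R_{s+r}$ at distortion at least $t$ from one another and from $R_1,\dots,R_s$. Distant translates of $\gamma$ will do. For each $a\le s+r$, fix affine coordinates in which $R_a=\gamma$. Consider every subframe, including the empty one, whose Gaussians have distortion at most $t$ from $R_a$. Apply Theorem~\ref{thm:move} to its polynomials with accuracy $1/t$. Take a $1/t$-net of the ball of radius $t$ in the resulting subspace $\cW$. Put $G_\theta$ in $\cN_t$ for each net point $\theta=(b,A)$ with $A\prec I$.

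The norms of these polynomials are bounded in terms of $t,D,K$. So for fixed $t$, the size of $\cN_t$ and the running time are as claimed. We show that some $t$ works for all dimensions and all frames.

Suppose not. Then for each $t$ there are a dimension, a frame $\cF$ and a tuple $\vec C$ such that every $\vec C'\in\cN_t^r$ admits a \emph{bad} tuple $\vec G'$, meaning one with no matching $\vec G$. We let $t\to\infty$ and omit $t$ from the notation.

\emph{Choosing $\vec C'$.} Pass to a subsequence on which each pairwise distortion among $R_1,\dots,R_s,C_1,\dots,C_r$ either stays bounded or tends to infinity. Bounded distortion is then an equivalence relation. We give each class a \emph{source} and a \emph{target}.
\begin{itemize}
\item If the class contains Gaussians of the frame, one of them is both source and target, with the coordinates fixed above.
\item Otherwise the source is any member of the class, with coordinates that make it standard. The target is a spare Gaussian, a different one for each such class.
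\end{itemize}
The distortions between different sources tend to infinity, and so do those between different targets.

Fix a class. In source coordinates, its members $C_i$ have parameters $\theta_i\in\Theta(B)$, with $B$ independent of $t$. For large $t$, the construction of $\cN_t$ considered the target together with exactly the subframe belonging to this class. Apply the conclusion of Theorem~\ref{thm:move} to the vectors $\theta_i/B$. We get a $1/t$-symmetry $J$ for that subframe and net points $\theta_i'$ with $\|\theta'_i-J\theta_i\|\le(B+1)/t$. For large $t$ we have $\theta_i'\in\Theta(2B)$. Let $C_i'\in\cN_t$ be the Gaussian $G_{\theta'_i}$ in target coordinates.

\emph{Matching a bad tuple.} Let $\vec G'$ be bad for this $\vec C'$. Pass to a further subsequence on which the distortion between each $G'_l$ and each target stays bounded or tends to infinity. It stays bounded for at most one target.

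If there is such a target, write $G'_l=G_\phi$ in its coordinates. Let $G_l=G_{J^{-1}\phi}$ in the coordinates of the corresponding source, where $J$ is the symmetry of that class. For large $t$ this Gaussian is well defined and has bounded distortion from the source.

Call the other indices $l$ \emph{free}. Obtain the free $G_l$ by translating all free $G'_l$ by one common vector. Take the vector so long that each of them has distortion at least $t$ from every source.

The entries of $(\cF,\vec C,\vec G)$ and of $(\cF,\vec C',\vec G')$ now fall into the same groups: one group for each class, and one for the free indices. In both tuples, Gaussians from different groups have distortion tending to infinity. A frame measure satisfies $((u_j)_+R_j)(E)\le K\sqrt{R_j(E)}$ for every set $E$. So by Lemma~\ref{lem:test}, all overlaps between different groups tend to zero.

By Fact~\ref{fact:add}, it suffices to compare the two tuples one group at a time. On the free group the profiles are equal. On each other group their distance tends to zero, by affine invariance and Lemma~\ref{lem:inv}. So $\vec G$ matches $\vec G'$ for large $t$, a contradiction.
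\end{proof}

\section{Sparse Optimal Strategies}

In this section we show that the statistician needs only a constant number of answers.

\begin{theorem}[Sparse Strategies]\label{thm:sparse}
For every task and $\eta>0$ there is an integer $N$ with the following property. For all $d,\alpha$ and every measure $P\ge0$ on $\R^d$ with $|P|\le1$, there are answers $\ans_1,\dots,\ans_N$ such that
\[
\frac1N\sum_{t\le N}\loss(M,\ans_t)\le\val_d(\alpha)+3\eta
\]
for every $M$ that is $\alpha$-consistent with $P$.
\end{theorem}

The key lemma is in the spirit of the stability of $L^1$ spaces, due to Krivine and Maurey \cite{KM81}.

\begin{lemma}[Losses Are Almost Bilinear]\label{lem:hilbert}
For every task and $\eta>0$ there is a constant $B$ with the following property. For every $d$ there are maps $\Phi,\Phi'$ into the ball of radius $B$ in a real Hilbert space such that $|\loss(M,\ans)-\ip{\Phi(M),\Phi'(\ans)}|\le\eta$ for all $M$ and $\ans$.
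\end{lemma}
\begin{proof}
Consider the continuous real functions on the domain of $\Psi$ that have an exact representation of this form, with some $B$ independent of $d$. They include the constants. By taking direct sums and tensor products, they form an algebra. By the Stone--Weierstrass theorem, it suffices to show that this algebra separates points.

It contains the coordinates of $w$ and of $z$. Write the argument of $\psi$ as $(y,y')\in\R^k_{\ge0}\times\R^r_{\ge0}$, and write $|\cdot|$ for the $\ell_1$ norm. The algebra contains $I_\psi$ whenever $\psi$ depends only on $y$ or only on $y'$. It also contains the real and imaginary parts of $I_\psi$ for
\[
\psi(y,y')=|y|^{1/2+\mathrm it}f(y/|y|)\cdot|y'|^{1/2-\mathrm it}f'(y'/|y'|),
\]
where $t\in\R$ and $f,f'$ are continuous. Indeed, this $I_\psi$ is an inner product in $L^2(\R^d)$ of a function that depends only on $M$ and a function that depends only on $\ans$. Their norms are at most $\sqrt k\|f\|_\infty$ and $\sqrt r\|f'\|_\infty$.

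These integrals determine any finite measure $\nu$ on the simplex. On the region where $y\ne0$ and $y'\ne0$, use the coordinates $(\log(|y|/|y'|),\,y/|y|,\,y'/|y'|)$. By uniqueness of Fourier transforms, the last family determines $\sqrt{|y||y'|}\,\nu$, and hence $\nu$, on this region. The functions $|y|f(y/|y|)$ then determine $\nu$ on the face $y'=0$. The face $y=0$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Adding mass to $P$ only enlarges the set of consistent mixtures, so assume $|P|=1$. Let $\mathcal K$ be the closed convex hull of the vectors $\Phi'(\ans)$. It is weakly compact.

Let $\phi$ be a convex combination of vectors $\Phi(M)$ with $M$ consistent. By \eqref{eq:val}, $\min_{h\in\mathcal K}\ip{\phi,h}\le\val_d(\alpha)+\eta$. By Sion's minimax theorem \cite{Sio58}, a single $h\in\mathcal K$ has $\ip{\Phi(M),h}\le\val_d(\alpha)+\eta$ for all consistent $M$.

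We sparsify $h$ by Maurey's sampling argument. Take a convex combination of the $\Phi'(\ans)$ within $\eta/(2B)$ of $h$, and draw $N=\lceil4B^4/\eta^2\rceil$ independent answers from it. The average of their vectors deviates from its mean by at most $B/\sqrt N\le\eta/(2B)$ in expectation. So some outcome is within $\eta/B$ of $h$, and the theorem follows.
\end{proof}

\section{Minimax Estimation in Polynomial Time}

We now assemble the pieces.

\begin{theorem}[Main Theorem]\label{thm:main}
Fix a task for $k$-mixtures, $0<\eps<\alpha\le\lambda\le1$ and $\eta\in(0,1/2)$.
\begin{enumerate}
\item There is a constant $F$ with the following property. Given a $(\lambda,\alpha)$-corrupted sample of size $n\ge d^{\poly(k/\eps)}/\eta^2$ from any $k$-mixture, Algorithm~\ref{alg:main} runs in time $F\cdot n^{\poly(k/\eps)}$ and has expected loss at most $\val_d(\alpha-\eps)+9\eta$.
\item For all $0<\alpha'<\alpha$, we have $\val_d(\alpha)\le\opt_d(\alpha')$.
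\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro} follows by using the first part with $\eps/2$ and $\eta/9$, and then the second part.

Let $N$ be as in Theorem~\ref{thm:sparse}. Choose $\delta\le\eps/12$ so small that $\Psi$ changes by at most $\eta$ when each of its three arguments moves by at most $r\delta$. Fix a finite $\delta$-net of $\cZ$, and a finite $\delta$-net of the weight vectors in the $\ell_1$ norm.

\begin{mdframed}
\begin{algorithm}[Minimax Estimation]\label{alg:main}\mbox{}
\begin{description}
\item[Given:] A multiset $Y$ of $n$ points.
\item[Output:] An answer.
\item[Operation:]\mbox{}
\begin{enumerate}
\item \textbf{Denoise:} Run Algorithm~\ref{alg:denoise} with accuracy $\eps/24$. Obtain a frame $\cF$ with sum $\widehat P$.
\item \textbf{The Statistician's Moves:} Apply Theorem~\ref{thm:rep} to $\cF$, with tuple lengths $(rN,k)$ and accuracy $\delta$, to get $\cN_1$. Let $\mathcal H$ consist of all answers with $z$ in the net and Gaussians in $\cN_1$.
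\item \textbf{The Adversary's Moves:} Append the members of $\cN_1$ to $\cF$, each with $u=1$. Apply Theorem~\ref{thm:rep} to this frame, with tuple lengths $(k,0)$ and accuracy $\delta$, to get $\cN_2$. For each mixture $M'$ with weights in the net and components in $\cN_2$, estimate $\ov(\widehat P,\lambda M')$ within $\delta$. Let $\cT$ consist of those with estimate at least $\alpha-\eps/2$.
\item \textbf{Solve the Game:} Estimate $\loss$ on $\cT\times\mathcal H$ within $\eta$. Find a distribution on $\mathcal H$ that minimizes the largest estimated expected loss over $\cT$. Output a draw from it.
\end{enumerate}
\end{description}
\end{algorithm}
\end{mdframed}

If the frame violates the size bounds of Theorem~\ref{thm:denoise}, or if $\cT$ is empty, the algorithm outputs an arbitrary answer.

\subsection{Proof of Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 1]
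\emph{Running time.} The sets $\cN_1,\cN_2,\mathcal H,\cT$ have constant size. The overlap in Step 3 is the mean of the bounded variable $\min(\lambda,\widehat P(x)/M'(x))$ for $x\sim M'$. The profile of $k+r$ known Gaussians is a measure on a fixed simplex from which we can sample. Its empirical version converges in $\dd$ at a rate that depends only on $k+r$. So a constant number of synthetic samples makes all estimates accurate with probability $1-\eta$. The time bound now follows from Theorems~\ref{thm:denoise} and~\ref{thm:rep}.

Condition on the success of Step 1 and of all estimates. Failure contributes at most $2\eta$ to the expected loss.

\emph{The finite game has small value.} Let $\ans_1,\dots,\ans_N$ be given by Theorem~\ref{thm:sparse} for $\widehat P$ at level $\alpha-\eps$. Let $\vec C$ list their $rN$ Gaussians, and let $\vec C'$ be its representative in $\cN_1^{rN}$. Replacing $\vec C$ by $\vec C'$ and rounding each $z$ gives answers $\ans'_1,\d,\ans'_N\in\mathcal H$.

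Let $M'\in\cT$ have components $\vec G'$. Take $\vec G$ from Theorem~\ref{thm:rep}, and let $M''$ have components $\vec G$ and the weights of $M'$. For fixed weights, the overlap of $\widehat P$ with $\lambda$ times a mixture is $I_\psi$ for a $1$-Lipschitz $\psi$. Therefore
\[
\ov(\widehat P,\lambda M'')\ge\ov(\widehat P,\lambda M')-\delta\ge\alpha-\eps/2-2\delta\ge\alpha-\eps .
\]
So Theorem~\ref{thm:sparse} applies to $M''$. Since $\loss(M',\ans'_t)\le\loss(M'',\ans_t)+\eta$ for each $t$, we get
\[
\frac1N\sum_t\loss(M',\ans'_t)\le\val_d(\alpha-\eps)+4\eta\qquad\text{for all }M'\in\cT .
\]
Allowing for the errors in the estimated losses, the distribution found in Step 4 has expected loss at most $\val_d(\alpha-\eps)+6\eta$ against every $M'\in\cT$.

\emph{The true mixture is represented.} By Step 1, $\ov(\widehat P,\lambda M)\ge\alpha-\eps/4$. Replace the components of $M$ by their representatives in $\cN_2$ and round the weights. The resulting mixture $M'$ has estimated overlap at least $\alpha-\eps/4-3\delta\ge\alpha-\eps/2$, so $M'\in\cT$.

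The frame in Step 3 contains all of $\cN_1$, and an answer uses each member of $\cN_1$ at most $r$ times. So for every $\ans\in\mathcal H$, the profiles that determine $\loss(M,\ans)$ and $\loss(M',\ans)$ are within $r\delta$ of each other. The two losses thus differ by at most $\eta$. In total, the expected loss is at most $\val_d(\alpha-\eps)+9\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 2]
Fix $P$ and $\pi$ as in \eqref{eq:val}. For $M$ in the support of $\pi$, let $Q=\min(P,\lambda M)$, so that $|Q|\ge\alpha$.

A sample $Y$ of $n$ points from $P$ contains $\mathrm{Bin}(n,|Q|)$ independent points from $Q/|Q|$. A sample $X$ of $\lceil\lambda n\rceil$ points from $M$ contains $\mathrm{Bin}(\lceil\lambda n\rceil,|Q|/\lambda)$ such points. Couple the two samples by taking these points from one common sequence. Then $|X\cap Y|\ge\alpha'n$ with probability $1-o(1)$ as $n\to\infty$.

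So the adversary can make the input $o(1)$-close in total variation to $n$ independent points from $P$, whichever $M$ is drawn from $\pi$. The risk of every estimator is therefore at least $\inf_\ans\E_\pi\loss(M,\ans)-o(1)$.
\end{proof}

\section{Applications}

\subsection{List-Decoding}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
An answer consists of $\ell$ weight vectors and $k\ell$ Gaussians. Each of the three errors, normalized to lie in $[0,1]$, is a continuous function of the weights and the profile. So is its minimum over the list. Apply Theorem~\ref{thm:intro}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:short}]
We may assume that the claimed bound is positive. Let $\alpha'=\alpha-\eps/4$ and $\beta=((\ell+1)\alpha'-1)/\binom{\ell+1}2$. Fix $P$, and suppose that $\ell+1$ mixtures $M_t$ are $\alpha'$-consistent with $P$ and have pairwise overlap below $\beta$. Fact~\ref{fact:ov}(c), applied to the measures $\min(P,\lambda M_t)$, gives
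\[
1>(\ell+1)\alpha'-\tbinom{\ell+1}2\beta=1,
\]
which is impossible. So a maximal family of consistent mixtures with pairwise overlap below $\beta$ has at most $\ell$ members. Every consistent mixture has overlap at least $\beta$ with one of them.

Give a list $M_1,\dots,M_\ell$ the loss $\min\{1,\frac2\eps(\beta-\max_t\ov(M,M_t))_+\}$. We have just shown that $\val_d(\alpha')=0$. By Theorem~\ref{thm:main} and Markov's inequality, the output has overlap at least $\beta-\eps/2$ with probability $0.99$. This is at least the claimed bound.
\end{proof}

\subsection{Robust Clustering}

\begin{proof}[Proof of Corollary~\ref{cor:cluster}]
Let $\eps'=\eps/(8k^2)$. By Lemma~\ref{lem:test}, two Gaussians with overlap at least $\eps'$ have distortion at most $B=\poly(k/\eps)$. By Corollary~\ref{cor:near}(a), there is $\zeta=\exp(-\poly(k/\eps))\le\eps'/2$ such that distortion at most $B^2$ forces overlap above $2\zeta$. Call a mixture \emph{separated} if its components have pairwise overlap at most $2\zeta$.

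An answer is a mixture $M'=\sum_jw'_jG'_j$. It assigns $x$ to the cell $\Omega_j$ for which $w'_jG'_j(x)$ is largest. Define its score by
\[
\max_{\text{permutations }\varsigma}\ \sum_i\ov\big(w_iG_i,\ w'_{\varsigma(i)}G'_{\varsigma(i)}\big)\ -\ \sum_{j\ne l}\ov(G'_j,G'_l).
\]
The score is a lower bound on the probability of correct classification. This follows from Fact~\ref{fact:ov}(a) and the inequality $w'_jG'_j(\Omega_j^c)\le\sum_{l\ne j}\ov(G'_j,G'_l)$.

Suppose that $M$ and $M'$ are separated and $(\alpha-\eps/8)$-consistent with the same $P$. By Fact~\ref{fact:ov}(c), $\ov(M,M')\ge2\alpha-1-\eps/4$. The pairs $(i,j)$ with $\ov(G_i,G'_j)\ge\eps'$ form a partial matching, since two partners of one Gaussian would be within distortion $B^2$ of each other. By Fact~\ref{fact:ov}(b), the score is at least
\[
2\alpha-1-\eps/4-2k^2\eps'=2\alpha-1-\eps/2 .
\]

Let the loss be the product of two continuous cutoffs. The first is $1$ when the largest pairwise overlap in $M$ is at most $\zeta$, and $0$ when it is at least $2\zeta$. The second is $1$ when the score is at most $2\alpha-1-\eps$, and $0$ when it is at least $2\alpha-1-\eps/2$.

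If some separated mixture is consistent with $P$, then that mixture has zero loss against all consistent mixtures. If none is, then every answer does. So $\val_d(\alpha-\eps/8)=0$, and the corollary follows from Theorem~\ref{thm:main} and Markov's inequality.
\end{proof}

\appendix
\section{Deferred Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:param}]
For $q=c+\ip{b,x}+\frac12(x^\top Ax-\tr A)$, we have $\|q\|_\gamma^2=c^2+|b|^2+\frac12\|A\|_F^2$, and
\[
\E_Gq=c+\ip{b,\mu}+\tfrac12\ip{A,\Sigma-I+\mu\mu^\top},\qquad
\mathrm{Var}_G\,q=|\Sigma^{1/2}(b+A\mu)|^2+\tfrac12\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2 .
\]
So $\|q\|_G\le\kappa^{O(1)}\|q\|_\gamma$. Exchanging $G$ and $\gamma$ replaces $(\mu,\Sigma)$ by $(-\Sigma^{-1/2}\mu,\Sigma^{-1})$, which changes $\kappa$ polynomially. This proves the first bound.

For the second bound, write $\Delta=\Delta(G,\gamma)$. The choices $q=\ip{b,x}$, $q=\ip{b,x-\mu}$ and $q=x^\top Ax-\tr A$ give, in turn,
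\[
|\mu|\le\Delta,\qquad\Sigma\succeq\Delta^{-2}I,\qquad\|\Sigma-I+\mu\mu^\top\|_F\le\sqrt2\,\Delta .
\]

Finally, $\log(G/\gamma)$ has coefficients $A=I-\Sigma^{-1}$, $b=\Sigma^{-1}\mu$ and
\[
c=-\tfrac12\Big(\mu^\top\Sigma^{-1}\mu+\sum_l(s_l^{-1}-1+\log s_l)\Big),
\]
where the $s_l$ are the eigenvalues of $\Sigma$. Each summand lies between $0$ and $(s_l-1)^2/s_l$. The third bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
We show that each part fails with probability at most $\eta/3$.

(a) Fix $i$. Add fresh draws to $X_i$ to form an independent sample $X'$ of size $n$ from $G_i$. Choose a bijection between $Y$ and $X'$ that fixes the points of $Q_i$. The random batches of $Y$ then induce a uniformly random division of $X'$, independent of $X'$. Its parts are therefore independent clean samples. If $i$ is heavy, a Chernoff bound shows that every batch is a $(1,\beta/2)$-corruption of its part, except with probability $\eta/(10k)$.

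For a clean sample $X''$, let $\varphi(X'')$ be the largest failure probability of the algorithm in Fact~\ref{fact:ik} over all corruptions of $X''$. Then $\E\varphi(X'')\le0.01$. By independence, the probability that all batches are valid corruptions and all runs fail is at most $0.01^{\log(10k/\eta)}\le\eta/(10k)$. Take a union bound over $i$.

(b) The sets $E$ form a class of VC dimension $V\le2^{O(\bar s^2)}d^{O(m)}$. Let $h$ be one of the $d^{O(m)}$ orthonormal Hermite polynomials of $G_i$ of degree at most $2m$. The maximal inequality for VC classes with a square-integrable envelope \cite[Theorems 2.6.7 and 2.14.1]{VW96} gives
\[
\E\sup_E\Big|\int_Eh\,dX_i-\lambda w_i\int_Eh\,dG_i\Big|\le O(\sqrt{V/n}).
\]
Sum over $h$ and $i$, and apply Markov's inequality. Since $\log(1/\omega)\le\poly(k/\eps)$, a sample of size $d^{\poly(k/\eps)}/\eta^2$ suffices.

(c) Apply the argument of (b) to the synthetic sample from $\gamma$, with $E=\{p>0\}$ and $E=\{p<0\}$. The empirical and true $L^1$ norms of $p$ then differ by at most $2\omega\|p\|_\gamma$. By Corollary~\ref{cor:near}(b), this is at most $\frac12\|p\|_{L^1(\gamma)}$. The claim for every $R$ follows by an affine change of coordinates.
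\end{proof}

\end{document}
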